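# Sharp Subsidy Thresholds for Pareto-Improving Cost Sharing in Supply Chains with Bounded Reputation and No Net Erosion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer that reimburses part of its retailers' low-carbon promotion costs is commonly held to benefit the whole supply chain. This study examines that claim in a differential game with $n$ heterogeneous retailers, quadratic effort costs, carbon trading, and arbitrary profit functions whose slopes lie between positive constants. Reputation has a ceiling and can be wiped out by random crises. Gradual erosion is allowed as long as the abatement induced by carbon credits offsets it.

We prove that the decentralized model and the Stackelberg model each have exactly one feedback equilibrium with nondecreasing Lipschitz value functions. If all equilibrium subsidy rates below the ceiling are at least $(1+\sqrt{17})/8\approx64.0\%$, then cost sharing benefits every firm and speeds up the growth of reputation. For equally efficient retailers, $(\sqrt5-1)/2\approx61.8\%$ suffices. The first constant is best possible for every $n\ge2$, and the second for every $n\ge1$.

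Without such a condition, cooperation can fail almost completely. If the manufacturer is sufficiently efficient, there are profit functions for which every firm, starting from zero reputation, earns an arbitrarily small fraction of its decentralized profit.

## 1 Introduction

The low-carbon reputation of a vehicle brand is built jointly by its manufacturer and its retailers. Each firm bears the cost of its own effort and shares the benefit with the others. The usual remedy is cost sharing: the manufacturer announces a subsidy rate for each retailer, and the retailers respond. Since participation is voluntary, the main question is whether every firm gains.

Cheng, Yao and Wang [1] asked this question for one manufacturer and $n$ retailers under carbon trading. With demand linear in reputation, they derived equilibrium formulas and found numerically that cost sharing raises all profits and the reputation. Jørgensen et al. [2,3] reached favorable conclusions for one retailer in linear and linear-quadratic advertising models. Chutani and Sethi [4] treated competing retailers, and Bensoussan et al. [5] proved a verification theorem for feedback Stackelberg–Nash equilibria. De Giovanni et al. [6] reported that the benefit can disappear when inventory and consignment are added. The profit comparisons in this literature rely on particular functional forms, which firms rarely know.

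Less is known for general payoffs. Bressan and Priuli [7] proved existence of a feedback Nash equilibrium for two players with monotone costs on the real line, and uniqueness when the slopes of the costs are nearly constant. For projects that pay a reward on completion, Kessing [8] showed that contributions are strategic complements over time, and Bowen et al. [9] analyzed two heterogeneous agents. We borrow from this work the idea of solving backward from a terminal state, and combine it with Kamke's comparison method for differential equations [10].

This paper gives a criterion that involves only the subsidy rates and requires no concavity or parametric form of demand. It applies when reputation is bounded and has no net erosion between crises. We prove a comparison principle for decentralized equilibria and use it to find the lowest floor on the equilibrium rates that guarantees a gain to every firm (Theorem 1). We also show that, for suitable efficiencies and profit functions, the mere option to subsidize destroys almost all of every firm's profit (Theorem 2). The model of [1] permits net erosion, so we treat it separately and prove its numerical profit ranking under explicit conditions (Proposition 4).

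Section 2 states the assumptions. Section 3 solves and compares the two models. Section 4 illustrates the threshold, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem assumptions and notations

The supply chain consists of a manufacturer, indexed by $0$, and retailers $1,\dots,n$. Table 1 lists the notation. Inequalities between vectors are componentwise, and the superscripts $D$ and $S$ denote the decentralized and Stackelberg models.

**Table 1.** Notations and description.

| Notation | Description |
|---|---|
| $G,\ L$ | Reputation and its ceiling, $0\le G\le L<\infty$ |
| $u_i,\ k_i$ | Effort and efficiency of firm $i$; $K=\sum_{i=0}^nk_i$ |
| $x_i$ | Subsidy rate of retailer $i$, $0\le x_i<1$ |
| $\pi_i(G)$ | Operating profit of firm $i$ |
| $c(G)$ | Carbon-credit revenue per unit of manufacturer effort |
| $d(G),\ \delta$ | Gradual erosion and crisis rate |
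| $\rho,\ r$ | Discount rate $\rho>0$, and $r=\rho+\delta$ |
| $V_i,\ p_i$ | Value function and marginal value $p_i=V_i'$ |

### 2.1 Model Assumptions

**Assumption 1.** Efforts $u_i\ge0$ are measured by their effect on reputation. Between crises,
$$\dot G=\sum_{i=0}^n u_i-d(G),$$
and upward motion stops at $L$. The function $d\ge0$ is continuous, with $d(0)=0$. Crises arrive at Poisson rate $\delta\ge0$ and reset $G$ to $0$. They cause an expected loss $\delta G$ per unit of time, which is the decay term of [1]. Random losses of goodwill are studied, for example, in [11].

**Assumption 2.** Effort $u_i$ costs $u_i^2/(2k_i)$, where $k_i>0$. In the notation of [1], $u_i=\mu_iE_i$ and $k_i=\mu_i^2/\lambda_i$. That paper assumes $k_1=\dots=k_n$.

**Assumption 3.** Before effort costs, retailer $i$ earns $\pi_i(G)$ and the manufacturer earns $\pi_0(G)+c(G)u_0$, where $c\ge0$ is continuous. Prices do not affect the dynamics and are absorbed in these functions. Put
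$$\Pi_0=\pi_0+\tfrac12k_0c^2,\qquad \Pi_i=\pi_i\quad(i\ge1).$$
Each $\Pi_i$ is Lipschitz, and $\Pi_i'$ is bounded below by a positive constant almost everywhere.

**Assumption 4 (no net erosion).** The effort $k_0c$ that carbon credits alone induce offsets gradual erosion:
$$b(G):=k_0c(G)-d(G)\ge0.$$
This is automatic when reputation is lost only through crises.

## 3 Model formulation

The firms maximize
$$J_0=\mathbb E\int_0^\infty e^{-\rho t}\Big[\pi_0+cu_0-\frac{u_0^2}{2k_0}-\sum_{i=1}^n\frac{x_iu_i^2}{2k_i}\Big]dt,\qquad 
J_i=\mathbb E\int_0^\infty e^{-\rho t}\Big[\pi_i-\frac{(1-x_i)u_i^2}{2k_i}\Big]dt .$$
Given marginal values $p\ge0$, the optimal efforts are $u_0=k_0(c+p_0)$ and $u_i=k_ip_i/(1-x_i)$. In both models, the Hamilton–Jacobi–Bellman (HJB) equations take the form
$$rV_i(G)=\Pi_i(G)+\delta V_i(0)+H_i\big(b(G),V'(G)\big),\tag{1}$$
$$rV_i(L)=\Pi_i(L)+\delta V_i(0),\tag{2}$$
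with $H=H^D$ or $H=H^S$ as given below. Condition (2) says that the only effort made at the ceiling is the abatement that pays for itself.

An *equilibrium* is the feedback profile generated by nondecreasing Lipschitz functions $V_0,\dots,V_n$ that satisfy (1) almost everywhere and (2). Uniqueness always refers to this class.

### 3.1 Decentralized model

Here all $x_i=0$, and
$$H_i^D(b,p)=p_i\big(g(p)-\tfrac12k_ip_i\big),\qquad g(p)=b+\sum_{j=0}^nk_jp_j .\tag{3}$$
The quantity $g(p)$ is the growth rate of reputation between crises.

**Proposition 1.** *For each $b\ge0$, the map $H^D(b,\cdot)$ is a bijection of $(0,\infty)^{n+1}$, with inverse $P^D(b,\cdot)$. Under Assumptions 1–4, the decentralized model has exactly one equilibrium. It is obtained from the unique solution, positive for $s>0$, of*
$$\frac{dy_i}{ds}=\Pi_i'(L-s)-rP_i^D\big(b(L-s),y\big),\qquad y(0)=0,\tag{4}$$
*through*
$$\rho V_i(0)=\Pi_i(0)+y_i(L),\qquad rV_i(G)=\Pi_i(G)+\delta V_i(0)+y_i(L-G).\tag{5}$$
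*The functions $V_i$ are continuously differentiable and equal the equilibrium profits.*

Denote this solution by $y^D$. By (5), a larger $y_i$ means a larger profit for firm $i$.

**Proposition 2 (comparison principle).** *Under Assumptions 1–4, let $\tilde y$ be Lipschitz on $[0,L]$, with each $\tilde y_i(s)/s$ bounded between positive constants. Suppose that, for every $i$ and almost every $s$,*
$$\frac{d\tilde y_i}{ds}\ge\Pi_i'(L-s)-rP_i^D\big(b(L-s),\tilde y\big).$$
*Then $\tilde y\ge y^D$.*

The proofs of Propositions 1 and 2 are provided in Appendix A.

### 3.2 Stackelberg leader-follower game model

As in [1], the manufacturer announces its effort and the subsidy rates at each instant, and the retailers respond. Let $p>0$. Choosing $x_i$ amounts to choosing $u_i\ge k_ip_i$, and the manufacturer maximizes
$$p_0u_i-\frac{x_iu_i^2}{2k_i}=\Big(p_0+\frac{p_i}2\Big)u_i-\frac{u_i^2}{2k_i}.$$
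The maximum equals $p_0w_i$, where
$$u_i=k_i\max\Big\{p_i,\ p_0+\frac{p_i}2\Big\},\qquad x_i=\frac{(2p_0-p_i)^+}{2p_0+p_i},\qquad w_i=\frac{u_i}{1+x_i}.\tag{6}$$
With $U=\sum_{j=1}^nu_j$ and $W=\sum_{j=1}^nw_j$, this gives
$$H_0^S=p_0\big(b+\tfrac12k_0p_0+W\big),\qquad H_i^S=p_i\big(b+k_0p_0+U-\tfrac12u_i\big).\tag{7}$$

**Proposition 3.** *Proposition 1 also holds for the Stackelberg model, with $H^S,P^S$ in place of $H^D,P^D$.*

Denote the corresponding solution by $y^S$. The proof is provided in Appendix A.

### 3.3 Comparison of the two models

Equations (3) and (7) give $H^S\ge H^D$. Thus cost sharing helps every firm when marginal values are held fixed. In equilibrium, however, subsidies change the marginal values, and the manufacturer ignores this effect when it sets the current rates. Define
$$x^{\rm het}=\frac{1+\sqrt{17}}8,\qquad x^{\rm hom}=\frac{\sqrt5-1}2 .$$

**Theorem 1.** *Let Assumptions 1–4 hold.*

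*(a) Suppose that the equilibrium subsidy rates satisfy $x_i(G)\ge x^{\rm het}$ for all retailers and all $G<L$. Then*
$$V_i^S(G)>V_i^D(G)\qquad\text{for all } i=0,\dots,n\text{ and all } G<L,$$
*and reputation grows strictly faster in the Stackelberg model at every $G<L$. If $k_1=\dots=k_n$, the same holds with $x^{\rm hom}$ in place of $x^{\rm het}$.*

*(b) Both constants are best possible. For every $n\ge2$ and $x<x^{\rm het}$, there is an instance with linear profits and $c=d=0$ in which all rates exceed $x$ and $V_0^S<V_0^D$ on $[0,L)$. For every $n\ge1$ and $x<x^{\rm hom}$, there is such an instance with identical retailers.*

The following condition on the data implies the hypothesis of part (a).

**Corollary 1.** *Under Assumptions 1–4, let $\gamma_0>0$ solve*
$$\gamma_0+r\sqrt{2\gamma_0L/K}=\operatorname{ess\,inf}\Pi_0' .$$
*If $\pi_i'\le\gamma_0/5$ for every retailer, then all subsidy rates below the ceiling are at least $2/3$, and Theorem 1(a) applies.*

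Since $\gamma_0$ increases with $K$, the corollary applies when the manufacturer's data are fixed and a fixed retail profit is divided evenly among sufficiently many retailers. The proofs of Theorem 1 and Corollary 1 are provided in Appendix B.

The damage from low subsidy rates need not be small, and it need not fall on the manufacturer alone.

**Theorem 2.** *Let $n\ge1$, $k_1=\dots=k_n=k$, $k_0>2n^2k$ and $c=d=0$. For every $\rho>0$, $\delta\ge0$ and $\varepsilon>0$, there are a ceiling $L$ and strictly increasing piecewise linear profits $\pi_0$ and $\pi_1=\dots=\pi_n$, vanishing at $0$, such that*
$$0<V_i^S(0)<\varepsilon V_i^D(0)\qquad\text{for all } i=0,\dots,n.$$
*Moreover, the growth rate of reputation at $G=0$ is less than $\varepsilon$ times its decentralized value.*

Both equilibria are unique, so this loss is not a matter of equilibrium selection. The proof is provided in Appendix C.

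Finally, consider the model of [1], which has no ceiling and no crises. There $\Pi_0=\text{const}+m_0G+\nu G^2/2$ and $\Pi_i=m_iG$ for $i\ge1$, with $\nu\ge0$. Also $b=\beta G$, where $\beta$ may be negative.

**Proposition 4.** *In this model, suppose that all $m_i>0$ and $\rho-2\beta>2\sqrt{K\nu}$. As in [1], take in each game the HJB solution with affine retailer values and a quadratic manufacturer value, choosing the smaller root for the quadratic coefficient. If the resulting subsidy rates at $G=0$ lie in $(0,1)$, then $V_i^S(G)>V_i^D(G)$ for every firm and every $G\ge0$.*

The proof is provided in Appendix D.

## 4 Numerical analysis

Consider identical retailers, linear profits and $c=d=0$. Firm $i$'s loss from being below the ceiling is $V_i(L)-V_i(G)$. We compare this loss across the two models as $G\to L$ and then $k_0\to0$, at a given limiting subsidy rate $x$.

By Section B.3, the limiting ratio of the losses is $p_i/q_i$, where $H^S(0,p)=H^D(0,q)$. By (3) and (7), it equals $(1+x)\sqrt{1-x}$ for the manufacturer and $\sqrt{1-x}$ for each retailer.

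**Table 2.** Stackelberg loss divided by decentralized loss. A ratio below 1 is a gain.

| Subsidy rate $x$ | 0.200 | 0.333 | 0.500 | 0.618 | 0.750 | 0.900 |
|---|---|---|---|---|---|---|
| Manufacturer | 1.073 | 1.089 | 1.061 | 1.000 | 0.875 | 0.601 |
| Retailer | 0.894 | 0.816 | 0.707 | 0.618 | 0.500 | 0.316 |

In this example, a manufacturer that finds it optimal to pay half of the promotion costs would do better if it could not subsidize at all. Its ratio falls below 1 exactly when $x>x^{\rm hom}$.

## 5 Conclusion

This study compared decentralized decisions with Stackelberg cost sharing for general increasing profit functions. Under Assumptions 1–4, the main conclusions are as follows.

- Both models have a unique equilibrium for any number of heterogeneous retailers.
- Equilibrium subsidy rates of at least $x^{\rm het}$ at all states below the ceiling guarantee that every firm gains. For equally efficient retailers the bound is $x^{\rm hom}$. No lower bound gives this guarantee.
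- For suitable efficiencies and profit functions, cost sharing nearly halts the growth of reputation and removes almost all profit.

The study has several limitations. The thresholds are sharp as uniform guarantees, but cost sharing can also succeed at lower rates in a particular market. The results for nonlinear profits do not cover net erosion, Brownian noise or several state variables. Non-quadratic effort costs may lead to different constants.

## Appendix A Proof of Propositions 1–3

We omit the argument $b$ when it is fixed. A dot denotes $d/ds$. Sections A.1 and A.2 apply to both models.

### A.1 Inverting the Hamiltonian

For $p>0$, write $H_i=p_i(b+a_i(p))$. By (3), (6) and (7), each $a_i$ is continuous and homogeneous of degree one, and
$$\tfrac12\sum_{j=0}^nk_jp_j\le a_i(p)\le2K\max_jp_j.\tag{8}$$
Moreover, $a_i(p)-k_ip_i/4$ is nondecreasing in every coordinate. In the decentralized model this is immediate. In the Stackelberg model it follows from
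$$\frac{u_i}2-\frac{k_ip_i}4=k_i\max\Big\{\frac{p_i}4,\frac{p_0}2\Big\},\qquad 
w_j=\begin{cases}k_j(2p_0+p_j)^2/(8p_0),&p_j\le2p_0,\\ k_jp_j,&p_j\ge 2p_0.\end{cases}$$

**Lemma 1.** *The map $H(b,\cdot)$ is a bijection of $(0,\infty)^{n+1}$. Its inverse $P$ is continuous in $(b,y)$, and $P_i\le\sqrt{2y_i/k_i}$. Given $0<\gamma<\Gamma$, there is a constant $C$ such that*
$$|P(b,y)-P(b,y')|\le Cs^{-1/2}|y-y'|\tag{9}$$
*for all $b\ge0$, $s>0$ and $y,y'\in[\gamma s,\Gamma s]^{n+1}$.*

*Proof.* Let $p\ne p'$, and let $\lambda>1$ be the largest of the ratios $p_j/p_j'$ and $p_j'/p_j$. After exchanging the vectors if necessary, $p_i=\lambda p_i'$ for some $i$. Since $p\ge p'/\lambda$, monotonicity and homogeneity give
$$a_i(p)\ge\lambda^{-1}\big(a_i(p')-k_ip_i'/4\big)+\lambda k_ip_i'/4 .$$
Therefore
$$\frac{H_i(p)}{H_i(p')}\ge1+(\lambda-1)\frac{b+k_ip_i'/4}{b+a_i(p')}\ge1+\eta(\lambda-1),\qquad \eta=\frac{k_ip_i'}{4a_i(p')}.\tag{10}$$
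So $H$ is injective, and its image is open by invariance of domain.

If $y=H(p)$, then (8) gives $p_i\le\sqrt{2y_i/k_i}$. Also $p_i=y_i/(b+a_i(p))$. Hence $p$ stays in a compact subset of the open orthant when $y$ does and $b$ is bounded. The image is therefore closed in the orthant, so $H$ is onto. The same compactness, together with injectivity, gives joint continuity of $P$.

By (8), the ratios $p_i/p_j$ and $y_i/y_j$ agree up to a factor that depends only on the efficiencies. Thus $\eta$ is bounded below when $y,y'\in[\gamma s,\Gamma s]^{n+1}$. Then (10) gives $\lambda-1\le C|y-y'|/s$. Since $|p_j-p_j'|\le(\lambda-1)\sqrt{2\Gamma s/k_j}$, inequality (9) follows. ∎

### A.2 Existence and uniqueness

Take an equilibrium, and put
$$y_i(s)=rV_i(L-s)-\delta V_i(0)-\Pi_i(L-s).$$
Then $y(0)=0$, and almost everywhere $y=H(b,V')$ and $\dot y_i=\Pi_i'-rV_i'$.

For every $p\ge0$ we have $H_i\ge k_ip_i^2/2$, and $H_i=0$ if $p_i=0$. This includes boundary points, since a retailer with $p_i=0$ makes no effort and a manufacturer with $p_0=0$ pays no subsidy. Consequently
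$$\Pi_i'-r\sqrt{2y_i/k_i}\le\dot y_i\le\Pi_i' .$$
Choose $\gamma>0$ and $\Gamma$ with $\gamma+r\sqrt{2\gamma L/k_i}\le\Pi_i'\le\Gamma$ for all $i$. The function $y_i-\gamma s$ is nondecreasing wherever it is negative, so it is never negative. Hence
$$\gamma s\le y_i(s)\le\Gamma s.\tag{11}$$
It follows that $V'>0$ almost everywhere and that $y$ solves (4), with the inverse $P$ of the model considered.

Every positive solution of (4) satisfies (11) by the same argument. Since $s^{-1/2}$ is integrable, (9) and Gronwall's inequality show that there is at most one.

For existence, start the equation at $(\epsilon,\dots,\epsilon)$ with $\epsilon>0$. The same estimates give $\gamma s\le y_i\le\epsilon+\Gamma s$. These solutions exist on $[0,L]$ and are uniformly Lipschitz. As $\epsilon\to0$, a subsequence converges uniformly, and its limit solves (4) by dominated convergence.

Define $V$ by (5). Then $V'=P(b,y)$ is continuous and positive on $[0,L)$ and tends to $0$ at $L$. Thus $V$ is a $C^1$ solution of the HJB system on $[0,L]$, including the ceiling. The standard verification argument applies: by Dynkin's formula for $e^{-\rho t}V_i(G(t))$, firm $i$ earns $V_i$ under the stated strategies and at most $V_i$ after a deviation. In the Stackelberg model, retailer $i$'s strategy is the response $k_iV_i'(G)/(1-x_i)$ to the announced rate. This proves Propositions 1 and 3. ∎

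### A.3 The comparison principle

**Lemma 2.** *Let $q,q'>0$ and $q\ne q'$. If $H^D(q)\le H^D(q')$, then $g(q)<g(q')$.*

*Proof.* Suppose that $g:=g(q)\ge g(q')$. Put $v_i=k_iq_i$ and $v_i'=k_iq_i'$, which lie in $[0,g]$. The hypothesis gives $v_i(g-v_i/2)\le v_i'(g-v_i'/2)$, so $v_i\le v_i'$ for every $i$. Since $q\neq q'$, summing gives $g(q)<g(q')$, a contradiction. ∎

For either model, define $B_i(p)=H_i(p)/p_i+k_ip_i/2$. In the decentralized model, $B_i=g$. The function $z\mapsto y_i/z+k_iz/2$ is strictly decreasing on $(0,\sqrt{2y_i/k_i}\,]$. Therefore
$$H_i(p)=H_i^D(q)\quad\Longrightarrow\quad\operatorname{sign}(q_i-p_i)=\operatorname{sign}\big(B_i(p)-g(q)\big).\tag{12}$$
By Lemma 2 and (12), if $y\le y'$ and $y_i=y_i'$, then $P_i^D(y)\ge P_i^D(y')$.

Now let $\theta=(y^D-\tilde y)^+$. Then $y^D\le\tilde y+\theta$, with equality in each coordinate where $\theta_i>0$. Almost everywhere on that set,
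$$\dot\theta_i\le r\big[P_i^D(\tilde y)-P_i^D(y^D)\big]\le r\big[P_i^D(\tilde y)-P_i^D(\tilde y+\theta)\big]\le rCs^{-1/2}|\theta| .$$
Almost everywhere else, $\dot\theta_i=0$. Since $\theta(0)=0$, Gronwall's inequality gives $\theta=0$. This proves Proposition 2. ∎

## Appendix B Proof of Theorem 1 and Corollary 1

### B.1 The threshold inequality

Fix $p>0$. For each retailer, put $z_i=k_ip_i=(1-x_i^2)w_i$, and let $Z=\sum_{i=1}^nz_i\le W$. Define
$$\bar q_0=p_0,\qquad \bar q_i=(W/Z)\,p_i\quad(i\ge1).$$
Then $g(\bar q)=b+k_0p_0+W=B_0^S(p)$ and $H_0^D(\bar q)=H_0^S(p)$. For $i\ge1$,
$$\frac{H_i^D(\bar q)-H_i^S(p)}{p_i}=\Big(\frac WZ-1\Big)(b+k_0p_0)+\frac{W^2}{Z^2}\Big(Z-\frac{z_i}2\Big)-\Big(U-\frac{u_i}2\Big).\tag{13}$$

**Lemma 3.** *Suppose that all $x_i\ge x^{\rm het}$, or that $k_1=\dots=k_n$ and all $x_i\ge x^{\rm hom}$. Then $H^S(p)\le H^D(\bar q)$.*

*Proof.* By (13), it suffices to show that $Z^2(2U-u_i)\le W^2(2Z-z_i)$ for each retailer $i$. This inequality is homogeneous, so take $W=1$.

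Put $w=w_i$, $e=1-w$ and $x=x_i$. Let $t$ be the mean of the other rates, weighted by the $w_j$. If $n=1$, take $t=x$. Put
$$z=(1-x^2)w,\qquad \Delta=Z-z,\qquad M=2U-u_i=(1+x)w+2(1+t)e.$$
Jensen's inequality gives $\Delta\le(1-t^2)e$. We must show that
$$T:=\frac{(z+\Delta)^2M}{z+2\Delta}\le1 .$$
The expression $T$ is nondecreasing in $\Delta$. With $w,t,\Delta$ fixed, the bounds $M\ge1$ and $z+\Delta\le1$ give
$$\frac{\partial\log T}{\partial x}=\frac wM-\frac{2xw(z+3\Delta)}{(z+\Delta)(z+2\Delta)}\le w(1-2x)<0 .$$
We may therefore take $\Delta=(1-t^2)e$ and set $x$ equal to the threshold, with $t\in[x,1]$.

Write $\kappa=1-x^2$, $h=1-t^2$, $\alpha=1+x$ and $\beta=1+t$. It remains to prove that
$$N:=(\kappa w+2he)(w+e)^2-(\kappa w+he)^2(\alpha w+2\beta e)\ge0 .$$
Expanding gives $N=N_0w^3+N_1w^2e+N_2we^2+N_3e^3$, where
$$\begin{aligned}
N_0&=\kappa(1-\kappa\alpha),& N_1&=2\kappa(1-\kappa\beta)+2h(1-\kappa\alpha),\\
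N_2&=\kappa+4h(1-\kappa\beta)-h^2\alpha,& N_3&=2h(1-h\beta).
\end{aligned}$$
The derivative of $h\beta$ with respect to $t$ is $-(1+t)(3t-1)$, which is at most $-1$ on $[x,1]$. Hence
$$h\beta\le\kappa\alpha-(t-x).\tag{14}$$

*Case 1: $x=x^{\rm het}$.* Here $4x^2=x+1$, so $\kappa=(3-x)/4$. With $\xi=(1-x)/2$, we have
$$\xi=2\kappa-1,\qquad \xi^2=1-\kappa\alpha,\qquad \kappa=4\xi(1-\xi).$$
Comparing coefficients gives the identity
$$N=(\kappa-h)\,w\,(e-\xi w)^2+h\Big[\xi^2w^3+\Big(\frac{2\kappa^2}\beta-\frac\kappa2\Big)w^2e+(5-4\kappa\beta-h\alpha)we^2+2(1-h\beta)e^3\Big].$$
Every term is nonnegative. Indeed, $h\le\kappa$, and $2\kappa^2/\beta\ge\kappa^2\ge\kappa/2$. Inequality (14) gives $h\beta\le1$. Finally,
$$4\kappa\beta+h\alpha=4+(3-x)t-(1+x)t^2\le4+\frac{(3-x)^2}{4(1+x)}<5 .$$

*Case 2: $x=x^{\rm hom}$ and equal retailer efficiencies.* Here $\kappa=x$ and $\alpha=1/x$. Put $\sigma=t-x$. Then $1-\kappa\beta=-x\sigma$ and $x-h=\sigma(x+t)$. Thus $N_0=0$, $N_1=-2x^2\sigma$, and
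$$N_2=\sigma\Big[\frac{(x+t)(x+h)}x-4hx\Big]\ge2\sigma(x+h-2hx).$$
Also $N_3\ge2h\sigma$ by (14). Therefore
$$N\ge2\sigma e\,\big[xw(e-xw)+he\big(e-(2x-1)w\big)\big].$$
If $n=1$, then $e=0$ and we are done. If $n\ge2$, the formula $w_j=2k_jp_0/(1+x_j)^2$ and equal efficiencies give
$$e/w\ge(1+x_i)^2/4\ge x_i\ge x\ge 2x-1.$$
So $N\ge0$ in this case as well. ∎

### B.2 Proof of Theorem 1(a)

For $0<x_i<1$ we have $u_i>w_i$ and
$$\tfrac12(u_i+k_ip_i)=w_i\big(1+\tfrac12x_i(1-x_i)\big)>w_i.$$
By (7), it follows that
$$B_i^S(p)>B_0^S(p)\qquad(i\ge1).\tag{15}$$

Fix $s>0$ and let $p=P^S(y^S)$. Lemma 3 gives $y^S\le H^D(\bar q)$. By Lemma 2 and (15),
$$g\big(P^D(y^S)\big)\le g(\bar q)=B_0^S(p)\le B_i^S(p)\qquad\text{for all } i.$$
By (12), $P^S(y^S)\le P^D(y^S)$. Thus $y^S$ satisfies the hypothesis of Proposition 2, and $y^S\ge y^D$.

To prove strictness, let $q=P^D(y^D)$. Then $H^D(q)\le y^S\le H^D(\bar q)$, so $g(q)\le B_0^S(p)$. Suppose that the nonnegative function $y_i^S-y_i^D$ vanishes at $s$. Its left derivative there is $r(q_i-p_i)$ and must be at most $0$. Then (12) gives $B_i^S(p)\le g(q)$.

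For a retailer, this contradicts (15). Hence $y_i^S>y_i^D$ for all retailers. It follows that $q\ne\bar q$, and Lemma 2 gives $g(q)<B_0^S(p)$. This excludes equality for the manufacturer too. Formula (5) now gives $V_i^S>V_i^D$ on $[0,L)$.

Finally, the Stackelberg growth rate is $b+k_0p_0+U>B_0^S(p)>g(q)$. ∎

### B.3 Proof of Theorem 1(b)

Let $c=d=0$. Given $p>0$, choose the linear profits $\pi_i(G)=H_i^S(p)\,G$, and put $q=P^D(H^S(p))$. In both models, (4) does not depend on $L$, and
$$y(s)=sH^S(p)+O(s^{3/2}).$$
Since $b=0$, both inverses $P$ are homogeneous of degree $1/2$. Hence $P^S(y^S)/\sqrt s\to p$ and $P^D(y^D)/\sqrt s\to q$ as $s\to0$. The subsidy rates therefore tend to those determined by $p$, and
$$y^S(s)-y^D(s)=\tfrac23r\,s^{3/2}\big(q-p+o(1)\big).\tag{16}$$
If $g(q)>B_0^S(p)$, then $q_0<p_0$ by (12). For small $L$, the manufacturer then loses on all of $[0,L)$.

It thus suffices to obtain $g(q)>B_0^S(p)$ with smallest rate equal to an arbitrary $x>0$ below the threshold. Any prescribed $w_j>0$ and $x_j\in(0,1)$ are realized by
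$$p_0=1,\qquad p_j=\frac{2(1-x_j)}{1+x_j},\qquad k_j=\frac{w_j(1+x_j)^2}2 .$$

*Identical retailers.* Take $w_j=1/n$ and $x_j=x\in(0,x^{\rm hom})$. As $k_0\to0$, the right side of (13) tends to
$$\Big(1-\frac1{2n}\Big)\Big(\frac1{1-x^2}-(1+x)\Big)<0 .$$
For small $k_0$, we therefore have $H^D(\bar q)\le H^D(q)$ and $\bar q\ne q$. Lemma 2 gives $g(q)>g(\bar q)=B_0^S(p)$.

*Heterogeneous retailers.* Take $x_1=x\in(0,x^{\rm het})$ and $w_1=2/(3-x)$. Divide $1-w_1$ among the other retailers. Let their rates tend to $1$, and let $k_0\to0$. Then $B_0^S(p)\to1$. On the other hand, (3) gives
$$g(q)^2\ge2k_1H_1^D(q)=2k_1H_1^S(p)\longrightarrow\frac{4(1-x^2)}{3-x}>1 .$$
So $g(q)>B_0^S(p)$ near the limit. ∎

### B.4 Proof of Corollary 1

Since $w_j\ge k_jp_0/2$, we have $H_0^S\ge Kp_0^2/2$. The argument for (11) then gives $y_0^S\ge\gamma_0s$, while $y_i^S\le\gamma_0s/5$ for $i\ge1$. By (7), $a_0\le2a_i$. Hence
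$$\frac{p_i}{p_0}=\frac{y_i^S}{y_0^S}\cdot\frac{b+a_0}{b+a_i}\le\frac25,$$
and (6) gives $x_i\ge2/3>x^{\rm het}$. ∎

## Appendix C Proof of Theorem 2

The profits will be almost flat on an initial range of reputation. We choose the length of this range so that the decentralized chain has enough incentive to cross it and the Stackelberg chain has almost none.

By uniqueness, all retailers have the same $y_i$. Put $Y=(Y_0,Y_1)=(k_0y_0,ky_1)$. With $q=P^D(y)$, $v_0=k_0q_0$ and $v=kq_1$, equation (3) becomes
$$Y_0=v_0\big(\tfrac12v_0+nv\big),\qquad Y_1=v\big(v_0+(n-\tfrac12)v\big).\tag{17}$$

**Step 1: flat profits.** When $\Pi'=0$, the decentralized equation is $\dot Y=-r(v_0,v)$. Start from a point with $v_0<v$, and consider the curve
$$v(t)=tv,\qquad v_0(t)=z(t)v(t),\qquad z(t)=\frac1{1+(v/v_0-1)t^{1/n}},\qquad 0<t\le1.$$
Along it, $n\,dv_0=z(n-1+z)\,dv$. Differentiating (17) gives
$$\frac{dY_0}{v_0(t)}=\frac{dY_1}{v(t)}=dv_0+(2n-1+z)\,dv .$$
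This curve, traversed with $t$ decreasing, is therefore the trajectory. It reaches the origin after a distance $\ell$ given by
$$r\ell=v_0+(2n-1)v+I(v_0,v),\qquad I=\int_0^1\Big(\frac{1-t^{1/n}}v+\frac{t^{1/n}}{v_0}\Big)^{-1}dt.\tag{18}$$
Since $z<1$ and $k_0>2k$, we have $q_1>2q_0$ along the curve. No subsidy is paid there, so the same trajectory solves the Stackelberg equation.

We need two properties of $I$ as $v_0/v\to0$. First, $I$ is increasing in both variables and homogeneous of degree one. Euler's identity and dominated convergence give
$$0\le\partial_vI\le I/v\to0.$$
Second, Fatou's lemma gives
$$\liminf\partial_{v_0}I\ge\int_0^1t^{-1/n}dt>1+\frac1n .$$

**Step 2: a small subsidy near the ceiling.** In Section B.3, take $p=(1,2-\eta,\dots,2-\eta)$ with $\eta>0$ small. Then
$$H_0^S(p)-H_0^D(p)=O(\eta^2),\qquad H_1^S(p)-H_1^D(p)=(n-\tfrac12)k\eta+O(\eta^2).$$
The Jacobian of (17) is
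$$\begin{pmatrix}v_0+nv&nv_0\\ v&v_0+(2n-1)v\end{pmatrix},$$
and its determinant is positive. Inverting it at $(v_0,v)=(k_0,2k)$ gives, for some $C>0$,
$$\big(k_0(q_0-p_0),\ k(q_1-p_1)\big)=C\eta\,(-nk_0,\ k_0+2nk)+O(\eta^2).$$
The assumption $k_0>2n^2k$ is equivalent to $k_0+2nk<(n+1)k_0/n$.

Fix a small $\eta$, and use the corresponding profit slopes on a short segment below the ceiling. By (16), the two solutions at the lower end of this segment satisfy
$$Y^S-Y^D=(-\Delta_0,\Delta_1),\qquad 0<\Delta_1<\frac{n+1}{n^2}\Delta_0.\tag{19}$$

**Step 3: a large retail gain.** For $X\in\{S,D\}$, let $(v_0^X,v^X)$ solve (17) for the vector $Y^X+(0,M)$. As $M\to\infty$, with $\bar v=\sqrt{2M/(2n-1)}$,
$$v^X\sim\bar v,\qquad v_0^X=\frac{Y_0^X+o(1)}{n\bar v}.$$
So Step 1 applies for large $M$. Let $\ell^X$ be the resulting distance (18). Equation (17) gives
$$\big(v_0^X+(2n-1)v^X\big)^2=(v_0^X)^2+2(2n-1)(Y_1^X+M).$$
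Hence $v_0+(2n-1)v$ is larger for $S$ than for $D$ by $(\Delta_1+o(1))/\bar v$. In particular, $v^S-v^D=O(1/\bar v)$. Also $v_0^S-v_0^D=-(\Delta_0+o(1))/(n\bar v)$.

The mean value theorem and the two properties of $I$ now give
$$r\bar v\,(\ell^S-\ell^D)\le\Delta_1-\Big(1+\frac1n\Big)\frac{\Delta_0}n+o(1).$$
By (19), the right side is negative for large $M$. Fix such an $M$, and choose $\Lambda$ with $\ell^S<\Lambda<\ell^D$.

**Step 4: the profit functions.** Build $[0,L]$ from three segments, listed from the ceiling downward:

1. the segment of Step 2;
2. a segment of length $\zeta$, with $\pi_0'=1$ and $\pi_1'=M/(k\zeta)$;
3. a segment of length $\Lambda$, with $\pi_0'=\pi_1'=\zeta$.

Normalize $\pi_i(0)=0$, and let $\zeta\to0$. Across the second segment, each $Y^X$ changes by $(0,M)+O(\zeta)$.

On the third segment, solutions depend continuously on the data while they stay in the open orthant, by Lemma 1. Since $\Lambda<\ell^D$, the vector $y^D(L)$ tends to a strictly positive limit. The Stackelberg solution converges to the trajectory of Step 1 on compact subsets of $[0,\ell^S)$. It thus becomes arbitrarily small before the segment ends, and afterwards $\dot y_i^S\le\zeta$. Hence $y^S(L)\to0$.

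By (5), $V_i(0)=y_i(L)/\rho>0$, so $V_i^S(0)/V_i^D(0)\to0$ for every firm. By Lemma 1, the Stackelberg growth rate at $G=0$ tends to zero, while the decentralized one has a positive limit. ∎

## Appendix D Proof of Proposition 4

Write $V_0'=\alpha G+p_0$ and $V_i'=p_i$ for $i\ge1$. Differentiate the HJB equations and compare coefficients. This gives
$$\kappa\alpha^2-(\rho-2\beta)\alpha+\nu=0,$$
with $\kappa=k_0$ in the decentralized model and $\kappa=K$ in the Stackelberg model. The smaller root is nondecreasing in $\kappa$. Thus
$$0\le\alpha^D\le\alpha^S,\qquad \rho-\beta-K\alpha^S\ge\rho/2.$$

The retailers' equations give
$$p_i^S=\frac{m_i}{\rho-\beta-(K-k_i/2)\alpha^S}\ge\frac{m_i}{\rho-\beta-k_0\alpha^D}=p_i^D>0 .$$
Since the subsidy rates at $G=0$ lie in $(0,1)$, it follows that $u_i^S(0)\ge u_i^D(0)$. In both models, the manufacturer's equation gives
$$(\rho-\beta-k_0\alpha)\,p_0=m_0+\alpha\sum_{i=1}^nu_i(0).$$
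Hence $p_0^S\ge p_0^D>0$, and $(V_i^S)'\ge(V_i^D)'$ on $[0,\infty)$ for every firm. Because $\alpha^S\ge0$, the subsidy rates remain in $(0,1)$ at all states.

Finally, $b(0)=0$. Positive subsidy rates and the monotonicity of $H^D$ give
$$H_i^S(0,p^S)>H_i^D(0,p^S)\ge H_i^D(0,p^D).$$
Since $\rho V_i(0)=\Pi_i(0)+H_i(0,p)$, we obtain $V_i^S(0)>V_i^D(0)$. Integrating the inequality between the derivatives completes the proof. ∎
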